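# When Timing Alone Makes Switching Safe: Nonresonant Undamped Modes with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In externally forced switching, the environment decides which mode of a linear system comes next, and the controller decides when to move. Safety is usually obtained by stabilizing each mode and waiting for the state to decay. We determine when the choice of switching instants can replace this decay. We consider noisy plants in which every mode either is stabilizable or has an undamped uncontrollable part with rationally independent frequencies. For these plants, safe switching in an exponential mean-square sense is possible if and only if no cycle of modes conserves a nonzero quadratic form on a common invariant subspace. The condition is the same whether the controller knows the dynamics and the whole mode sequence or knows neither. For almost every family of undamped oscillators in even dimension, a parameter-free rule that applies no input and observes only the state norm is safe. If such a family has uniform damping $\gamma$, its classical minimum dwell time is $\Omega(1/\gamma)$, whereas dwell times bounded independently of $\gamma$ suffice here. With controllable modes and actuators of strength $\varepsilon$, the LQR cost per switch is $O(1)$ for our rule, $\Omega(1/\varepsilon)$ for every schedule fixed in advance, and $\Omega(1/\varepsilon^2)$ for the Riccati benchmark of earlier regret analyses. The constants depend on the plant and are not explicit.

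## I. Introduction

Switching between stable linear systems can be unstable, and the standard remedy is a dwell time: each mode is held until its decay has paid for the next switch [3]–[5]. This remedy is most expensive for lightly damped modes, and it is unavailable when a mode cannot be stabilized.

Chekan and Langbort [1] posed a learning version of this problem for externally forced switching (EFS). An outside agent reveals the modes one at a time, while the controller chooses the inputs and the switching instants. They distinguish three setups: known modes and known sequence ($MS$), known modes and unknown sequence ($M\bar S$), and both unknown ($\bar M\bar S$). Their benchmark applies the Riccati gain of each mode for a dwell time computed from the Riccati matrices. Regret against this benchmark is studied in [1] and in its sequel [2]. Both assume that a stabilizing gain is given for every mode.

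In this work we ask when safe switching is possible at all under this protocol, and whether waiting for decay is necessary. Classical dwell times protect against an adversary who chooses the switching instants. In EFS these instants belong to the controller, and they can serve as a control input even though the order of the modes cannot. Our contributions are the following.

- For plants whose modes are each stabilizable or nonresonant undamped, we give a necessary and sufficient condition for safe switching. The only obstruction is a conserved quadratic form. The condition is the same in all three setups, and no announcement of the next mode is needed (Theorems 1 and 2).
- For almost every family of undamped oscillators in even dimension, we prove that a simple stopping rule is safe. It uses no model, input or mode label (Theorem 3).
- For every known undamped family given uniform damping $\gamma$, we show that dwell times bounded independently of $\gamma$ suffice. For nonresonant families without conserved forms, the classical minimum dwell time is $\Omega(1/\gamma)$ (Theorem 4).
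- For the latter families with weak actuators, we show that both the benchmark of [1], [2] and the best precomputed schedule are suboptimal by unbounded factors (Theorem 5).

Earlier work mostly gives the whole switching signal to one side. The environment owns it in dwell-time analysis [3]–[5], in its data-based version [6], in adaptive control of Markov jump systems [7], and in feedback stabilization under arbitrary switching [8]. The controller owns it in stabilization by switching. There, Stanford and Urbano [9] showed that state-dependent switching can contract every state even when all matrices preserve volume; see [10], [11] for the subsequent theory. Variable-stiffness vibration suppression [12] uses the same physical effect. These are the closest antecedents of our results, but their controller may select the mode it needs. Ours must cope with an adversary who interrupts a maneuver by withholding that mode. Games in which two players choose matrix factors appear in [13], [14], where the criteria are limiting growth rates of products.

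Technically, we borrow the use of recurrence as a substitute for time reversal from geometric control [15], [16]; it was applied to coupled oscillators in [17]. Passing from pointwise contraction to a finite feedback rule by compactness is standard in stabilization by switching [10]. Searching through a countable family of controllers goes back to Mårtensson [18]. The main new steps are Lemma 1, which ties radial motion to conserved forms, and Lemma 2, which carries out that motion against an adversarial order.

**Paper Structure.** Section II states the problem, and Section III solves it for known modes. Sections IV and V present the tools and algorithms for unknown modes. Section VI gives the stability, dwell-time and cost guarantees. All proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. $\mathrm{Rot}(\theta)$ is the block-diagonal matrix of plane rotations with angles $\theta_1,\dots,\theta_n$. The set $U(x,\delta)$ is the open $\delta$-neighborhood of the segment from $0$ to $x$. The positive constants $c,C$ may change from line to line.

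## II. Problem Statement and Formulation

Let $\mathcal M$ be a finite set of modes. The plant and its stage cost are
$$x_{t+1}=A_{i_k}x_t+B_{i_k}u_t+w_{t+1},\qquad c_t=x_t^\top Q_{i_k}x_t+u_t^\top R_{i_k}u_t,\qquad t_k\le t<t_{k+1}, \tag{1}$$
where $x_t\in\mathbb R^d$, $t_0=0$ and $Q_i,R_i\succ0$. The interval $[t_k,t_{k+1})$ is epoch $k$. We write $\tau_k=t_{k+1}-t_k\ge1$ and $X_k=\|x_{t_k}\|$.

The sequence $i_0,i_1,\dots$ is a walk in a directed graph $\Gamma$ on $\mathcal M$. The graph has no loops, and every vertex has a successor. The complete graph gives unrestricted switching.

All processes are adapted to a filtration $(\mathcal F_t)$. The environment may choose $i_k$ using everything that has happened by time $t_k$. The controller observes the state and the current mode. It chooses the inputs and the stopping times $t_k$.

**Assumption 1.** For some $\sigma>0$, $\mathbb E[w_{t+1}|\mathcal F_t]=0$ and $\mathbb E[\exp(\|w_{t+1}\|^2/\sigma^2)|\mathcal F_t]\le2$.

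**Definition 1.** A policy is *safe* if there are $C,\beta>0$ and $\alpha\in(0,1)$ such that
$$\mathbb E[X_k^p+\tau_k^p]\le C\alpha^k\|x_0\|^p+\beta \tag{2}$$
holds with $p=2$ for all $k$, all $x_0$ and every behavior of the environment. It is *safe in all moments* if this holds for every $p\ge2$, with constants depending on $p$.

The term $\tau_k^p$ prevents stalling. For bounded dwell times, (2) follows from the safety inequality of [1, Definition 1] by taking expectations and iterating. We do not ask for contraction at every single switch. That is impossible when an unactuated, undamped mode is entered at the point of its orbit closest to the origin.

Let $V_i$ be the reachable subspace of $(A_i,B_i)$, and let $\bar A_i$ be the map induced by $A_i$ on $\mathbb R^d/V_i$.

**Definition 2.** Mode $i$ is *undamped* if $\bar A_i$ is similar to an orthogonal matrix. It is *nonresonant undamped* if $\bar A_i$ is similar to $\mathrm{Rot}(\theta)$ or to $\mathrm{diag}(\mathrm{Rot}(\theta),\pm1)$, where $\theta_1,\dots,\theta_n,2\pi$ are rationally independent. The corresponding planes, and the line if present, are its *modal blocks*.

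**Assumption 2.** Every mode is stabilizable or nonresonant undamped.

This includes all plants of [1], [2]. It also includes plants with no input at all.

**Definition 3.** A *conserved form* of a cycle $\mathcal C$ of $\Gamma$ is a nonzero quadratic form $q$ on a subspace $W\subseteq\mathbb R^d$ such that
$$A_ix+B_iu\in W,\qquad q(A_ix+B_iu)=q(x)$$
for all $x\in W$, all $u$ and all $i\in\mathcal C$. The form may be indefinite or degenerate.

## III. Solution for the $MS$ and $M\bar S$ Setups

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

(a) For every fixed walk, some policy that knows the plant and the entire walk satisfies (2) with $p=2$ along that walk.

(b) No cycle of $\Gamma$ has a conserved form.

(c) Some policy that knows the plant, but no future mode, is safe in all moments and has bounded dwell times.

The policy in (c) can be chosen to remain safe, with the same constants, for all plants in a neighborhood of the given one. Those plants need not satisfy Assumption 2.

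### A. $MS$ Setup

The implication (a)⇒(b) expresses a conservation law. Whatever the controller does, the noiseless state stays on a level set of $q$, and a nonzero level set stays away from the origin.

Condition (b) is a finite linear-algebra test. A cycle containing a stabilizable mode has no conserved form. For any other cycle, $W/V_i$ must be a sum of modal blocks of each of its modes. This leaves finitely many choices of $W$, and for each the condition is linear in $q$. On the complete graph it suffices to test pairs of modes.

Assumption 2 cannot simply be dropped. Take $B_i=0$, $w=0$, and either of the pairs
$$\begin{pmatrix}0&-1\\1&0\end{pmatrix},\ \begin{pmatrix}0&-1\\1&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&2\\0&0\end{pmatrix},\ \begin{pmatrix}0&0\\2&1\end{pmatrix}.$$
Neither pair has a conserved form, and neither admits a safe policy. The first is undamped but resonant, and it preserves $r\mathbb Z^2\setminus\{0\}$ for every $r>0$. The second mixes the eigenvalues $1$ and $0$. Its matrices are idempotent, so timing has no effect, and their product has the eigenvalue $4$.

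### B. $M\bar S$ Setup

For a nonresonant undamped mode, let $\mathbb T_i$ be the torus of independent rotations of its modal planes. It acts on $\mathbb R^d/V_i$. We lift it to $\mathbb R^d$ by choosing a complement of $V_i$ and acting trivially on $V_i$. A *move* of mode $i$ is a map
$$x\mapsto gx+v,\qquad g\in\mathbb T_i,\quad v\in V_i .$$
An epoch of length $\tau\ge d$ can reach any point of $A_i^\tau x+V_i$. By Kronecker's theorem, one noiseless epoch therefore approximates the result of any move arbitrarily well.

**Lemma 1.** Let $\mathcal C$ be a cycle of nonresonant undamped modes with no conserved form. Let $x\in\mathbb R^d$ and $a>0$, and let $O$ be an open set containing the segment from $x$ to $ax$. Then a finite chain of moves of modes in $\mathcal C$ takes $x$ to $ax$, with all intermediate points in $O$.

This chain needs particular modes in a particular order, and the environment may withhold them. Consider the game in which the environment shows a walk one vertex at a time, and the controller answers each vertex with a move of that mode.

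**Lemma 2.** Let $\mathcal S$ be a set of nonresonant undamped modes in which no cycle has a conserved form. For every $x$ and $\delta>0$ there are $N\ge1$ and a strategy starting from $x$ with the following properties. Along every walk in $\mathcal S$ the position stays in $U(x,\delta)$. If the walk lasts $N$ vertices, the position then has norm less than $\delta$.

The strategy is recursive. While one mode is withheld, the environment is confined to fewer modes, and the controller plays the strategy for that smaller set. This inner strategy moves the state almost radially. By homogeneity, such motion does not spoil the interrupted maneuver.

## IV. Preliminaries for the $\bar M\bar S$ Setup

### A. Block Controllers

A *table* describes a block of one or more epochs. For each word of modes seen since the block began, it specifies a dwell time, a sequence of rational inputs, and whether the block ends with this epoch. It must end within a bounded number of steps.

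A *block controller* is a finite list of rational vectors $\hat x_j$, each with a table. Started at a state $x$ of norm $\rho$, it selects the first $j$ minimizing $\|x-\rho\hat x_j\|$ and executes that table with all inputs multiplied by $\rho$. It has *size at most $\ell$* if its blocks last at most $\ell$ steps and its table inputs have norm at most $\ell$. It is *contracting* if, without noise, the block ends with norm at most $\rho/4$ for every $x$ and every walk.

Let $\Omega$ bound the noise norms during a block of size at most $\ell$. Put $a_0=\max_i\max\{1,\|A_i\|,\|B_i\|\}$ and $\Lambda_\ell=(4a_0)^\ell$. Iterating (1) gives
$$\|x_t\|\le\Lambda_\ell(\rho+\Omega)\quad\text{throughout the block.}\tag{3}$$
For a contracting controller, superposition also gives
$$\|x_{\rm end}\|\le\rho/4+\Lambda_\ell\Omega .\tag{4}$$

**Lemma 3.** Under Assumption 2 and condition (b) of Theorem 1, one block controller is contracting for all plants in a neighborhood of the given plant.

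### B. A Drift Condition

Our state-dependent policies work in *rounds*, each consisting of at least one epoch.

**Lemma 4.** Fix $p\ge2$. In each round, count epochs from the start of the round, let $K$ be their number, and let $r=X_0$. Suppose there are $\lambda>1$, $\zeta\in(0,1)$ and $C_0$ such that, conditionally on the past at the start of each round,
$$\mathbb E[\lambda^KX_K^p]\le\zeta r^p+C_0,\qquad \mathbb E\Big[\sum_{k<K}\lambda^k(X_k^p+\tau_k^p)\Big]\le C_0(1+r^p).\tag{5}$$
Then (2) holds with $\alpha=1/\lambda$.

## V. Problem Solution for the $\bar M\bar S$ Setup

### A. Overview

We give two algorithms, neither of which estimates a model. The first is an exhaustive search. It is not efficient, but it shows that the condition of Theorem 1 does not change when the plant is unknown. The second is a simple stopping rule for undamped oscillators.

### B. Main Steps of the Algorithms

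There are countably many block controllers. List them as $\pi_1,\pi_2,\dots$, with repetitions if necessary, so that $\pi_j$ has size at most $j$. The list depends only on the dimensions and on $|\mathcal M|$. A block *halves* the norm if its final norm is at most half its initial norm.

> **Algorithm 1 (Universal safe switching).** Repeat the following round.
> 1. Let $r$ be the current norm, and set $\ell=\lceil\sqrt{1+r}\,\rceil$.
> 2. For $j=1,\dots,\ell$, run blocks of $\pi_j$ until one fails to halve the norm or $\ell$ of them have been run. Call this turn $j$.
> 3. End the round immediately if any block ends with norm at most $r/2$.

> **Algorithm 2 (Switching at a near-record minimum).** Use $u_t=0$. In each epoch:
> 1. Let $r$ be the norm on entry, and set $L=\lceil\ln(r+2)\rceil$.
> 2. Wait $L$ steps and record $\hat\mu=\min_{0\le s\le L}\|x_{t_k+s}\|$.
> 3. Switch at the first $s\ge L$ with $\|x_{t_k+s}\|\le\hat\mu+r/L$, and at $s=L+\lceil r\rceil$ at the latest.

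## VI. Analysis and Guarantees

Assumption 1 holds throughout this section.

### A. Stability Analysis

**Theorem 2.** Algorithm 1 is safe in all moments for every plant that has a contracting block controller. In particular, under Assumption 2 it is safe if and only if no cycle has a conserved form.

Under Assumption 2, the three setups therefore admit safe switching for exactly the same plants. No initial stabilizing gain, parameter bound or noise level has to be supplied.

**Theorem 3.** Let $d=2n$ and $A_i=S_i\,\mathrm{Rot}(\theta^i)S_i^{-1}$. Suppose that for each $i$ the entries of $\theta^i$ and $2\pi$ are rationally independent. For all $(S_i)$ outside a closed null subset of $GL(d,\mathbb R)^{|\mathcal M|}$, Algorithm 2 is safe in all moments for every graph $\Gamma$. The same holds with $GL(d,\mathbb R)$ replaced by the symplectic group.

Almost every $\theta^i$ meets the independence requirement. The symplectic case describes sampled Hamiltonian oscillators. By Theorem 1, these families, taken with $B_i=0$, have no conserved forms.

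### B. Minimum Dwell Time

Consider the closed-loop matrices $F_i=(1-\gamma)A_i$ with no further input. Let $\tau_{\rm cl}(\gamma)$ be their classical minimum dwell time. This is the least $\tau$ such that all noiseless trajectories converge to zero, for every walk and all dwell times at least $\tau$.

**Theorem 4.** Let each $A_i$ be similar to an orthogonal matrix.

(a) There are $\bar\tau<\infty$ and a timing rule with dwell times at most $\bar\tau$ that is safe for every $\gamma\in(0,1)$. The rule uses only the matrices $A_i$ and the modes seen so far. The constants in (2) may depend on $\gamma$.

(b) Suppose the modes $(A_i,0)$ are nonresonant and no cycle has a conserved form. Then $\tau_{\rm cl}(\gamma)\ge c/\gamma$ for small $\gamma>0$. Yet one state-dependent rule with bounded dwell times is safe, with fixed constants, for all small $|\gamma|$.

Part (b) includes small negative $\gamma$. In that case every eigenvalue of every mode lies outside the unit circle, there is no input, and the order of the modes is adversarial.

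### C. Cost Analysis

Let $P_i$ and $K_i$ be the Riccati solution and the optimal gain of mode $i$. For a fixed $\bar\alpha\in(0,1)$, the benchmark of [1], [2] applies $K_i$ before a switch from $i$ to $j$ for
$$\max\Big\{1,\frac{\ln(\operatorname{cond}(P_i)\operatorname{cond}(P_j)/\bar\alpha)}{-\ln(1-\eta_i)}\Big\},\qquad \eta_i=\frac{\lambda_{\min}(Q_i+K_i^\top R_iK_i)}{\lambda_{\max}(P_i)},\tag{6}$$
steps, which we round up. Write $J_n=\frac1n\mathbb E\sum_{t<t_n}c_t$ for the cost per switch.

**Theorem 5.** Let the $A_i$ be as in Theorem 4(b). Let $B_i=\varepsilon\bar B_i$ with $(A_i,\bar B_i)$ controllable, and let the noise have conditional covariance $\sigma_w^2I$ with $\sigma_w>0$. Fix $x_0$ and a walk. There are $c,C>0$ such that the following hold for all small $\varepsilon>0$.

(a) Algorithm 1, run without inputs, has $\sup_nJ_n\le C$. So does Algorithm 2 for the families of Theorem 3.

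(b) Every policy whose switching times are fixed in advance has $\liminf_nJ_n\ge c/\varepsilon$, whatever causal inputs it uses.

(c) The benchmark (6) has $\liminf_nJ_n\ge c/\varepsilon^2$.

Part (b) covers the offline Program 0 of [1], which knows the plant and the whole sequence. By (a) and (c), a policy with no model and no input has regret at most $-cn/\varepsilon^2$ against the benchmark for small $\varepsilon$ and large $n$. This policy keeps $\sup_k\mathbb EX_k^2$ bounded independently of $\varepsilon$. It therefore also satisfies the safety inequality of [1] in expectation, with an additive constant independent of $\varepsilon$.

## VII. Conclusion

For stabilizable or nonresonant undamped modes, a conserved quadratic form is the only obstruction to safe externally forced switching. Knowledge of the model or of future modes does not change this condition. For typical lightly damped oscillators, choosing the switching instants removes the divergence of the dwell time, and with weak actuators it removes the divergence of the cost.

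Our dwell-time bounds come from compactness and may be very large in high dimension or near resonance. Explicit bounds, criteria for resonant or partly damped uncontrollable dynamics, and regret against the optimal state-dependent policy for these plants are not addressed here.

## Appendix: Further Analysis

We use the Chow–Rashevskii theorem [19, Ch. 5], applied to right-invariant vector fields, in the following form.

**(CR)** *Let $H_1,\dots,H_r$ be connected Lie subgroups of a matrix group. Let $G$ be the connected Lie subgroup whose Lie algebra is generated by theirs, with its intrinsic topology. Any two points of a connected open set $O\subseteq G$ are joined by finitely many left multiplications by elements of the $H_i$, with all intermediate points in $O$.*

We also use two facts about a nonresonant undamped mode. On $\mathbb R^d/V_i$, the torus $\mathbb T_i$ and the map $\bar A_i$ have the same invariant subspaces, namely the sums of modal blocks. A $\mathbb T_i$-invariant quadratic form on such a sum is scalar on each block and has no cross terms, so it is also $\bar A_i$-invariant.

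### A. Proof of Lemma 1

Let $\mathfrak t_i$ be the Lie algebra of $\mathbb T_i$. Let $\mathfrak g$ be the Lie algebra generated by the $\mathfrak t_i$, $i\in\mathcal C$, and let $G$ be its connected group. Let $V$ be the smallest subspace that contains all $V_i$ and is invariant under all $\mathbb T_i$, $i\in\mathcal C$. By the facts above, $V$ is invariant under these $A_i$. We claim that
$$x\in\mathfrak gx+V\qquad\text{for every }x.\tag{7}$$

*Step 1: a candidate form.* Suppose (7) fails, and work in $\mathbb R^d/V$. There is a linear functional $\varphi$ with $\varphi(x)=1$ and $\varphi(\mathfrak gx)=0$. Restrict everything to $W=\operatorname{span}(Gx)$, which is a sum of modal blocks of each mode. Fix one mode, write $\mathbb T$ for its torus, and use its modal coordinates on $W$.

For each block, the squared norm of that component of $gx$ is an analytic function on $G$ that is not identically zero. Since $G$ is connected, some $gx$ has all components nonzero. Replacing $(x,\varphi)$ by $(gx,\varphi\circ g^{-1})$ preserves both properties of $\varphi$, because $g^{-1}\mathfrak gg=\mathfrak g$. We may thus assume that all block components of $x$ are nonzero.

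Let $\mathcal D$ be the space of diagonal matrices that are scalar on each block. The rotation generator of each plane lies in $\mathfrak g$, so each block of $\varphi$ is parallel to the same block of $x$. Hence $\varphi(y)=x^\top H_0y$ for some $H_0\in\mathcal D$, and $H_0\ne0$.

Write $Y\cdot H=Y^\top H+HY$. For $Y\in\mathfrak g$ and $h\in\mathbb T$,
$$(hx)^\top(Y\cdot H_0)(hx)=2\varphi(h^{-1}Yhx)=0 .$$
A quadratic form that is constant on $\mathbb Tx$ belongs to $\mathcal D$. To see this, use complex coordinates $z_a$ on the planes and a real coordinate $z_0$ on the line, if there is one. Modulo $\mathcal D$, the form is a combination of the monomials $z_az_b$ ($a\le b$), $z_a\bar z_b$ ($a<b$), $z_0z_a$ and their conjugates. These transform under distinct nontrivial characters of $\mathbb T$ and do not vanish at $x$, so their coefficients are zero. Consequently $H_0$ lies in
$$\mathcal H=\{H\in\mathcal D:\ Y\cdot H\in\mathcal D\text{ for all }Y\in\mathfrak g\}.$$

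*Step 2: the form is conserved.* For $Y\in\mathfrak g$, let $Y_0=\int_{\mathbb T}h^{-1}Yh\,dh\in\mathfrak g$. This matrix commutes with $\mathbb T$. Thus $D=Y_0+Y_0^\top\in\mathcal D$, and $Y_0\cdot H=DH$ for all $H\in\mathcal D$. If $H\in\mathcal H$, then $Y\cdot H$ equals its own average over $\mathbb T$, so
$$Y\cdot H=Y_0\cdot H=DH .$$
For every $Z\in\mathfrak g$,
$$Z\cdot(Y_0\cdot H)=Y_0\cdot(Z\cdot H)+[Y_0,Z]\cdot H\in\mathcal D .$$
Therefore $H\mapsto Y\cdot H$ maps $\mathcal H$ into itself and acts there as multiplication by $D$. Exponentiating gives
$$e^{sY^\top}H_0e^{sY}=e^{sD}H_0,\qquad s\in\mathbb R .$$
If $Y\in\mathfrak t_i$ for some $i\in\mathcal C$, the left side is bounded in $s$. Since $D$ and $H_0$ are real diagonal matrices, $DH_0=0$. Thus $H_0$ is invariant under every $\mathbb T_i$, and hence under every $A_i$, $i\in\mathcal C$. Its pullback to the preimage of $W$ in $\mathbb R^d$ is a conserved form. This contradiction proves (7).

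*Step 3: the chain.* The Lie algebras of the move groups $\mathbb T_i\ltimes V_i$ generate $\mathfrak g\ltimes V$. By (7), choose $Y\in\mathfrak g$ with $Yx-x\in V$. Then $e^sx-e^{sY}x\in V$, and
$$\psi_s(y)=e^{sY}y+(e^sx-e^{sY}x)$$
is a path in $G\ltimes V$ with $\psi_s(x)=e^sx$. For $s$ between $0$ and $\ln a$, it lies in one component of the open set $\{\psi:\psi(x)\in O\}$. Apply (CR) in that component. ∎

### B. Proof of Lemma 2

We use induction on $|\mathcal S|$ and the inclusion
$$z\in U(y,\delta')\ \Longrightarrow\ U(z,\delta'')\subseteq U(y,\delta'+\delta'').\tag{8}$$
If $\mathcal S$ contains no cycle, in particular if it is empty, its walks have at most $|\mathcal S|$ vertices. Play identity moves and take $N=|\mathcal S|+1$.

Otherwise, Lemma 1 gives a chain
$$y_0=x,\qquad y_l=g_ly_{l-1}+v_l\quad(1\le l\le n),$$
whose $l$th move belongs to a mode $j_l\in\mathcal S$, with all $y_l\in U(x,\delta/2)$ and $\|y_n\|<\delta/2$. Choose positive numbers $\delta_0,\dots,\delta_n$ with
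$$\delta_n=\delta/2,\qquad \delta_l\ge2\max\{1,\|g_l\|\}\,\delta_{l-1}.$$

The strategy has $n$ phases. Phase $l$ starts at a position $z\in U(y_{l-1},\delta_{l-1})$, which holds for $l=1$. Until $j_l$ is shown, play the inductive strategy for $\mathcal S\setminus\{j_l\}$ from $z$ with tolerance $\delta_{l-1}$. By (8), the position stays in
$$U(y_{l-1},2\delta_{l-1})\subseteq U(x,\delta).$$

If the inner strategy runs to completion, the norm is less than $\delta$, and we play identity moves from then on. Otherwise $j_l$ is shown first. At that moment the position $z'$ satisfies $\|z'-ay_{l-1}\|<2\delta_{l-1}$ for some $a\in[0,1]$. Play the move $z'\mapsto g_lz'+av_l$. Its result is within $\delta_l$ of $ay_l$, so it lies in $U(y_l,\delta_l)\subseteq U(x,\delta)$, and the next phase can start.

After phase $n$ the norm is less than $\|y_n\|+\delta_n<\delta$, and again we play identities. Each phase has finitely many possible starting positions and, from each of them, a bounded length. This gives a uniform $N$. ∎

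### C. Proofs of Section IV

**Proof of Lemma 3.** Fix a unit vector $x$. Apply Lemma 2 with $\delta=1/8$ to the set of modes that are not stabilizable. This gives a finite tree of moves.

Proceed from the root. At the actual noiseless position $z$, replace the prescribed move $(g,v)$ by an epoch that ends close to $gz+v$. Earlier errors are multiplied only by the finitely many norms $\|g\|$, so the final norm can be kept below $1/5$. If a stabilizable mode appears before the end, use it to bring the norm below $1/5$ and end the block. Perturb the inputs to rational values, and complete the table arbitrarily on words that are not walks.

By continuity, this table ends with norm below $1/5$ from every point of a neighborhood of $x$. Finitely many such neighborhoods cover the unit sphere. Choose a rational net finer than half a Lebesgue number of this cover. Assign to each net point a table that works for all unit vectors that select it. By homogeneity, the resulting block controller contracts by the factor $1/5$.

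The controller involves finitely many affine maps, each continuous in the plant. The factor is therefore at most $1/4$ for nearby plants. ∎

**Proof of Lemma 4.** Let round $n$ begin at epoch $k_n$ with norm $r_n$. Fix $k$ and put
$$a_n=\mathbb E[\lambda^{k_n}r_n^p\mathbf 1_{k_n\le k}],\qquad b_n=\mathbb E[\lambda^{k_n}\mathbf 1_{k_n\le k}].$$
The $k_n$ are distinct, so $\sum_nb_n\le\lambda^{k+1}/(\lambda-1)$. The first inequality of (5) gives $a_{n+1}\le\zeta a_n+C_0b_n$. Hence
$$\sum_na_n\le\frac{\|x_0\|^p+C_0\sum_nb_n}{1-\zeta}.$$
Epoch $k$ belongs to a round with $k_n\le k$. The second inequality of (5) therefore gives
$$\lambda^k\,\mathbb E[X_k^p+\tau_k^p]\le C_0\sum_n(a_n+b_n)\le C(\|x_0\|^p+\lambda^k).\qquad∎$$

### D. Proof of Theorem 1

The implication (c)⇒(a) is immediate.

*(b)⇒(c).* Repeat the controller of Lemma 3, of size at most $\ell$, and take each block as a round. Set $\lambda=2^{1/\ell}$. The maximum of $\ell$ noise norms has bounded conditional moments of all orders. Thus (3) and (4) give (5) with $\zeta=2^{-p}$, uniformly for nearby plants. Lemma 4 proves (c) and the robustness statement.

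*(a)⇒(b).* Suppose a cycle $\mathcal C$ has a conserved form $q$ on $W$. None of its modes is stabilizable, since steering every $x\in W$ toward zero would give $q=0$. All its modes are therefore undamped.

For $i\in\mathcal C$, $x\in W$ and $v\in V_i$, the points $x$ and $x+v$ can be steered to the same point. So $q(x+v)=q(x)$, and the radical $\mathcal N$ of $q$ contains $V_i$. Since $A_i$ is invertible on $W/V_i$ and preserves $q$, it preserves $\mathcal N$. On $\mathbb R^d/\mathcal N$ the inputs have no effect, and the induced maps satisfy $\|\tilde A_i^s\|\le\kappa$ for all $s\in\mathbb Z$ and some $\kappa\ge1$. A tilde will denote projection to this quotient.

Let the walk go around $\mathcal C$, and suppose a policy satisfies (2) along it. Take $x_0=rv$, where $v\in W$ is a unit vector with $q(v)\neq0$. Using the realized dwell times, define
$$z_k=\tilde A_{i_{k-1}}^{\tau_{k-1}}\cdots\tilde A_{i_0}^{\tau_0}\tilde x_0,\qquad \xi_j=\sum_{s=1}^{\tau_j}\tilde A_{i_j}^{-s}\tilde w_{t_j+s}.$$
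Then $q(z_k)=r^2q(v)$, so $\|z_k\|\ge cr$ with $c$ independent of $k$ and $r$. Also
$$\|\tilde x_{t_k}-z_k\|\le\kappa^k\sum_{j<k}\|\xi_j\|.$$
Each $\xi_j$ is a stopped martingale. By (2),
$$\mathbb E\|\xi_j\|^2\le\kappa^2\sigma^2\,\mathbb E\tau_j=O(1+r).$$
For fixed $k$ it follows that $cr-O(\sqrt r)\le(C\alpha^kr^2+\beta)^{1/2}$ as $r\to\infty$. Thus $c^2\le C\alpha^k$ for every $k$, a contradiction. ∎

### E. Stability Analysis

**Proof of Theorem 2.** Let $\pi_{j_*}$ be contracting, and set
$$\Lambda=\Lambda_{j_*},\qquad D=(2\Lambda)^{j_*},\qquad n_0=\lceil\log_2(2D)\rceil,\qquad K_0=j_*^2n_0,\qquad\lambda=2^{1/K_0}.$$
A round contains at most $\ell^2$ blocks and $\ell^3$ steps. Let $\Omega$ be the largest noise norm over the $\ell^3$ steps following its start. By (3), each block multiplies $\|x\|+\Omega$ by at most $2\Lambda_\ell$. Both random quantities in (5) are therefore always at most
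$$e^{C\ell^3}(1+r+\Omega)^p.\tag{9}$$
This proves (5) for $r$ in any bounded range. We may thus assume $r>0$ and $\ell\ge\max\{j_*,n_0\}$.

Suppose $\Omega\le r/(8\Lambda)$. Every block of the round starts with norm $\rho>r/2$, so $\Lambda\Omega<\rho/4$. By (3), a block of $\pi_j$ with $j\le j_*$ keeps the norm at most $2\Lambda\rho$. By (4), every block of $\pi_{j_*}$ halves it.

Only the last block of a turn can fail to halve the norm. The norm therefore stays at most $Dr$ during the first $j_*$ turns. Each of these turns has at most $n_0$ blocks, because $n_0$ consecutive halvings end the round. Hence the round ends no later than turn $j_*$, within $K_0$ steps, with norm at most $r/2$. On this event $\lambda^KX_K^p\le r^p/2$, and the sum in (5) is at most $C(1+r^p)$.

The complementary event has probability at most $2\ell^3e^{-cr^2}$. Since $\ell^3=O((1+r)^{3/2})$, the Cauchy–Schwarz inequality and (9) bound its contribution uniformly in $r$. Lemma 4 proves safety. The final assertion follows from Lemma 3 and Theorem 1. ∎

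**Proof of Theorem 3.** Here $\mathbb T_i$ is the closure of the powers of $A_i$. Define
$$\mu_i(x)=\min_{g\in\mathbb T_i}\|gx\|,\qquad\kappa=\max_i\operatorname{cond}(S_i).$$
The function $\mu_i$ is homogeneous, $\kappa$-Lipschitz and $\mathbb T_i$-invariant, and $\mu_i(x)\le\|x\|$.

*Step 1: typical modes have no common orbit minimizer.* Let $\mathcal G$ be the general linear or the symplectic group. Suppose a unit vector $x$ is a critical point of the norm on its torus orbit, for the modal basis $S$. Set $y=S^{-1}x$ and $z=S^\top x$. Differentiating along each plane rotation shows that $y$ and $z$ are linearly dependent in each of the $n$ planes. Also $z^\top y=1$.

The pairs $(y,z)$ that are dependent in every plane form a product of $n$ three-dimensional cones. This product is invariant under scaling of $y$, so its slice $z^\top y=1$ has dimension at most $3n-1$. The quadric $\{z^\top y=1\}$ has dimension $4n-1$.

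The group $\mathcal G$ acts transitively on this quadric by $(y,z)\mapsto(Sy,S^{-\top}z)$. In the symplectic case this holds because two vectors with symplectic product one extend to a symplectic basis. For fixed $x$, all fibers of $S\mapsto(S^{-1}x,S^\top x)$ thus have dimension $\dim\mathcal G-(4n-1)$. The bases for which $x$ is critical consequently have codimension at least $n$.

For $i\ne j$, the triples $(x,S_i,S_j)$ with $x$ a unit vector critical for both modes form a semialgebraic set. Its dimension is at most
$$(2n-1)+2(\dim\mathcal G-n)=2\dim\mathcal G-1 .$$
Projection does not increase semialgebraic dimension [20], so the exceptional pairs $(S_i,S_j)$ form a null set. It is closed because the sphere is compact. Exclude these sets for all pairs. By compactness there is then $\Delta\in(0,1)$ with
$$\min\{\mu_i(y),\mu_j(y)\}\le(1-\Delta)\|y\|\qquad\text{for all }y\text{ and }i\ne j.\tag{10}$$

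*Step 2: one epoch.* Suppose mode $i$ is entered at $x$, with $\|x\|=r$. After $s$ steps in that mode the state is $A_i^sx+e_s$, where $A_i^{-s}e_s$ is a martingale. Let $e^*=\max_{s\le L+\lceil r\rceil}\|e_s\|$. The Burkholder and Doob inequalities give
$$\mathbb E(e^*)^\nu\le C_\nu(1+r)^{\nu/2}\qquad(\nu\ge2).\tag{11}$$
Call the epoch *good* if $e^*\le r/(4L)$. By (11), the probability that it is not good decays faster than every power of $r$.

By the pigeonhole principle on the $n$-torus, there is an integer $1\le h\le\lceil4\pi\kappa^2L\rceil^n$ with $\|A_i^{hL}-I\|\le1/(2\kappa L)$. Let $s_*\le L$ attain $\hat\mu$. In a good epoch, the norm at time $s_*+hL$ would be at most
$$\hat\mu+\frac r{4L}+\frac r{2L}+\frac r{4L}=\hat\mu+\frac rL .$$
For large $r$ this time lies between $L$ and $L+\lceil r\rceil$, so the epoch ends by the norm test.

The powers $A_i^s$, $s\le L$, become dense in $\mathbb T_i$ as $r\to\infty$, so $\hat\mu\le\mu_i(x)+o(r)$. The exit state $y$ of a good epoch therefore satisfies
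$$\operatorname{dist}(y,\mathbb T_ix)=o(r),\qquad\|y\|\le\mu_i(x)+o(r),\tag{12}$$
uniformly in the mode and in the direction of $x$.

*Step 3: two epochs.* By (12),
$$r/\kappa-o(r)\le\|y\|\le r+o(r),\qquad\mu_i(y)\ge\|y\|-o(r).$$
For large $r$, (10) then forces $\mu_j(y)\le(1-\Delta)\|y\|$ for every possible next mode $j$. If the second epoch is also good, (12) shows that it ends with norm at most $(1-\Delta/2)r$.

Take pairs of epochs as rounds. By (11) and $\tau_k\le2X_k+3$, the switching norms and dwell times of a round have $\nu$th moments $O((1+r)^\nu)$ for every $\nu$. This gives the second inequality of (5). By Cauchy–Schwarz, rounds with an epoch that is not good contribute $O(1)$ to the first, as do rounds with bounded $r$. Choose $\lambda>1$ with $\lambda^2(1-\Delta/2)^p<1$ and apply Lemma 4. ∎

### F. Minimum Dwell Time (Proof of Theorem 4)

*(a)* Let $\mathbb T_i$ now be the identity component of the closure of the powers of $A_i$. The positive powers that lie in $\mathbb T_i$ are dense in it. For $\mathcal S\subseteq\mathcal M$, let $G_{\mathcal S}$ be the connected Lie group generated by the $\mathbb T_i$, $i\in\mathcal S$, with its intrinsic topology.

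We claim that for every neighborhood $O$ of $I$ in $G_{\mathcal S}$, some causal rule with bounded dwell times keeps
$$\Phi_k=A_{i_{k-1}}^{\tau_{k-1}}\cdots A_{i_0}^{\tau_0}$$
in $O$ along every sequence of modes in $\mathcal S$. The claim is trivial for $\mathcal S=\emptyset$, and we proceed by induction.

Take $O$ open and connected, and let $E\subset O$ be a compact neighborhood of $I$. By (CR), each $\Phi\in E$ has a chain $g_l\in\mathbb T_{j_l}$, $1\le l\le n$, with $n\ge1$, such that $g_n\cdots g_1\Phi=I$ and all partial products lie in $O$. By continuity there is a neighborhood $O'$ of $I$ with the following property. For $\Phi'$ near $\Phi$ and all $h_l,h_l'\in O'$, the product
$$(h_n'g_nh_n)\cdots(h_1'g_1h_1)\Phi'$$
lies in $E$, and all its partial products lie in $O$. By compactness, finitely many chains and a single $O'$ serve all of $E$.

Given the current product in $E$, select its chain. While waiting for $j_l$, run the inductive rule for $\mathcal S\setminus\{j_l\}$ so that the product accumulated during the wait stays in $O'$. This is possible because the inclusion of that subgroup in $G_{\mathcal S}$ is continuous. When $j_l$ appears, use a fixed $\tau$ with $A_{j_l}^\tau\in O'g_l$. After the last step the product is back in $E$, and we repeat. If some $j_l$ never appears, the product still remains in $O$. Only finitely many dwell times occur, which proves the claim.

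Apply the claim to $\mathcal M$ with $O=\{\Phi:\|\Phi\|,\|\Phi^{-1}\|<2\}$. For the damped modes, the transition matrix from switch $j$ to switch $k$ has norm at most $4(1-\gamma)^{k-j}$. Hence
$$X_k\le4(1-\gamma)^k\|x_0\|+C\sum_{j<k}(1-\gamma)^{k-1-j}\sum_{s=1}^{\bar\tau}\|w_{t_j+s}\|,$$
and Minkowski's inequality gives (2).

*(b)* The safe rule is supplied by Theorem 1. For the lower bound, take a cycle and $x\ne0$. Lemma 1 gives a product of torus elements that sends $x$ to $2x$. Insert identities so that its $N$ factors follow a whole number of laps of the cycle. Every product with sufficiently close factors has spectral radius greater than $3/2$.

The powers of $A_i$ are dense in a compact group containing $\mathbb T_i$. So there is $T_0$ such that every window of $T_0$ consecutive exponents provides the required approximation of each factor. For every $\tau$, we obtain a periodic signal with dwell times in $[\tau,\tau+T_0)$ whose period map has spectral radius at least
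$$\tfrac32(1-\gamma)^{N(\tau+T_0)}\ge\tfrac32\big(1-\gamma N(\tau+T_0)\big).$$
This is at least one when $\tau+T_0\le1/(3N\gamma)$. Thus $\tau_{\rm cl}(\gamma)\ge1/(3N\gamma)-T_0$. ∎

### G. Cost Analysis (Proof of Theorem 5)

*(a)* Without inputs, the closed loop does not depend on $\varepsilon$. Safety in all moments gives $\mathbb EX_k^4\le C$ and $\mathbb P(\tau_k>s)\le C(1+s)^{-8}$, uniformly in $k$. Let $y_s$ be the state obtained by holding mode $i_k$ for $s$ steps. The powers of $A_{i_k}$ are bounded, so $\mathbb E\|y_s\|^4\le C(1+s)^4$. The expected cost of epoch $k$ is at most
$$C\sum_{s\ge0}\mathbb P(\tau_k>s)^{1/2}\big(\mathbb E\|y_s\|^4\big)^{1/2}\le C\sum_{s\ge0}(1+s)^{-2}.$$

*(b)* Put $\Xi_i=\bar B_iR_i^{-1}\bar B_i^\top$, $b=\max_i\|\Xi_i\|$ and $q_0=\min_i\lambda_{\min}(Q_i)$. Fix a deterministic switching signal and a horizon $T$, and index the active matrices by time. The Riccati recursion is
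$$P_T=0,\qquad P_t=Q_t+M_t,\qquad M_t=A_t^\top P_{t+1}(I+\varepsilon^2\Xi_tP_{t+1})^{-1}A_t .$$
Completing the square shows that every causal input has expected cost at least $\sigma_w^2\Sigma_T$, where $\Sigma_T=\sum_{t=1}^{T-1}\operatorname{tr}P_t$.

Let $1\le t\le T-2$. Since $|\det A_t|=1$,
$$\ln\det M_t\ge\ln\det P_{t+1}-\varepsilon^2b\operatorname{tr}P_{t+1}.$$
Moreover,
$$\ln\det P_t-\ln\det M_t=-\ln\det(I-P_t^{-1}Q_t)\ge\operatorname{tr}(P_t^{-1}Q_t)\ge\frac{q_0}{\operatorname{tr}P_t}.$$
Sum over $t$, apply Cauchy–Schwarz, and use $P_{T-1}\succeq q_0I$. This gives
$$\frac{q_0(T-2)^2}{\Sigma_T}\le\varepsilon^2b\,\Sigma_T+d\ln(\Sigma_T/q_0).$$
Let $a=\frac12\sqrt{q_0/b}$. If $\Sigma_T\le aT/\varepsilon$ for arbitrarily large $T$, dividing by $T$ and passing to the limit gives $q_0/a\le ba$, which is false. Hence
$$\mathbb E\sum_{t<T}c_t\ge\sigma_w^2\,aT/\varepsilon\qquad\text{for all large }T.\tag{13}$$
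Taking $T=t_n\ge n$ proves (b).

*(c)* We first show that the stationary Riccati solution satisfies $\|P_i\|=O(1/\varepsilon)$. Use coordinates in which $A_i$ is orthogonal, and apply $u=-\bar B_i^\top A_ix$ without noise. For small $\varepsilon$, one step lowers $\|x\|^2$ by at least $\varepsilon\|\bar B_i^\top A_ix\|^2$. Therefore
$$\|x_d\|^2\le\|x_0\|^2-\varepsilon\sum_{s=1}^d\|\bar B_i^\top A_i^sx_0\|^2+O(\varepsilon^2)\|x_0\|^2\le(1-c\varepsilon)\|x_0\|^2 .$$
The last step uses controllability and $A_i^\top=A_i^{-1}$. The total cost of this feedback is $O(\|x_0\|^2/\varepsilon)$, which bounds $P_i$.

The optimal closed loop $F=(I+\varepsilon^2\Xi_iP_i)^{-1}A_i$ satisfies $F^\top P_iF\preceq(1-\eta_i)P_i$. Taking determinants gives
$$-d\ln(1-\eta_i)\le2\ln\det(I+\varepsilon^2\Xi_iP_i)\le2\varepsilon^2b\operatorname{tr}P_i=O(\varepsilon).$$
The numerator in (6) is at least $\ln(1/\bar\alpha)$, so every benchmark dwell time is at least $c/\varepsilon$. For a fixed walk these times are deterministic, and $t_n\ge cn/\varepsilon$. Substituting in (13) proves (c). ∎
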